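# A Direct Proof of Logarithmic Convergence in Environment Design with One Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In environment design, an interested party adjusts the surroundings of an agent whose preferences it can learn only by watching. Zhang, Chen and Parkes [2009] showed that testing the centroid of the remaining hypotheses finds a nearly optimal adjustment in logarithmically many rounds. Their proof rests on Grünbaum's centroid theorem, and through it on the Brunn–Minkowski inequality. We give a short proof, with the same constants, that assumes neither result. The idea is to list the hypotheses by their successive quantiles and to average over the first quantile. One application of Hölder's inequality then bounds the volume removed by a failed trial. We also identify three details of the original formulation that need care, and show by example why.

## 1 Introduction

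A transit authority that wants commuters to travel off-peak does not know what their time is worth to them. It can, however, post a fare, watch what they do, and try again. Each trial is costly, so the authority would like to know how many it will need.

Zhang, Chen and Parkes [2009], henceforth ZCP, answer this question in a general model. Suppose that the agent has $d$ unknown parameters lying in a cube of side $R$, and that we seek decisions that withstand perturbations of size $\epsilon$. Their main result, Theorem 3, shows that each step of a binary search for the best such decision takes $O(1+d\log(R/\epsilon))$ rounds. The difficulty lies in showing that a failed trial removes a fraction of the hypotheses that does not depend on $d$. For this, ZCP cite Grünbaum [1960].

In this paper, we (1) obtain that fraction directly from one explicit map, and (2) complete the proof of the theorem with one inequality for the cuts and one for the volume. The only analytic tools are Tonelli's theorem, substitution in one variable, and Hölder's inequality. Section 2 states the theorem and Section 3 proves it.

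Our statement makes explicit three things on which ZCP's proof relies: robust outputs are locally constant, cuts are valid for the value currently sought, and the search is an ordinary bisection. Section 4, which the proof does not use, shows that the stated guarantee can fail without any one of them.

### 1.1 Related work

Active indirect elicitation was introduced by Zhang and Parkes [2008], and a logarithmic bound for Markov decision processes was given by Zhang, Parkes and Chen [2009]. Cutting at centroids goes back to Levin [1965] and Newman [1965]. The algorithm below is ZCP's, as is the idea of protecting a small cube around the true parameters. Our simplification concerns the geometry beneath that idea.

The usual routes to Grünbaum's inequality have two stages. The first is a concavity theorem for volumes: Brunn–Minkowski, Brunn's principle or Prékopa–Leindler (see [Gardner, 2002]). The second extracts the centroid bound. Grünbaum does so by symmetrizing the body and comparing it with a cone. The shortest version we know, given by Fradelizi *et al.* [2025], deduces from Brunn–Minkowski that the $d$-th root of the volume of a cap is concave in its height, and then applies Jensen's inequality.

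Our argument has a single stage, and neither proves nor uses a concavity theorem. It borrows the triangular map of Rosenblatt [1952] and Knothe [1957], together with the observation behind Knothe's proof of Brunn–Minkowski, that adding triangular maps adds their diagonal derivatives. Averaged one-dimensional quantiles and the integral $\int_0^1 s^{1/d}\,ds$ both occur in Fradelizi *et al.* The step we add is to average one triangular map over rescalings of its own first variable, so that its image lies in the desired halfspace. We know of no earlier use of this step for the centroid bound.

## 2 The Single-Agent Elicitation Problem

### 2.1 Problem setup

An agent has unknown *model parameters* $\theta^*\in\mathcal I\subseteq\mathbb R^d$. In an environment $e'$ it selects a decision from the nonempty set $f(\theta^*,e')$, by a fixed but unknown rule. The interested party may apply a *change* $\Delta$ to the base environment $e$, producing $\mathcal F(e,\Delta)$. We abbreviate

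$$f_\Delta(\theta)=f(\theta,\mathcal F(e,\Delta)).$$

For each set $X$ of decisions there is a set $\mathit{admissible}_e(X)$ of permitted changes, which includes the null change $\Phi$. A *goal function* $\mathcal G(x,\Delta)$ takes values in $[\mathcal G_l,\mathcal G_u]$, where $\mathcal G_l<\mathcal G_u$. The interested party knows everything except $\theta^*$ and the selection rule. In each *round* it makes a change and observes the decision. The decision in the base environment counts as reached at round zero.

Throughout, $Q_\epsilon(\theta)$ is the closed axis-aligned cube of side $\epsilon$ centered at $\theta$. We put $c=\exp(1)$ and $b=1/(1-1/c)$.

### 2.2 The Static Benchmark

We compare the interested party with one who knows $\theta^*$ but must use a robust change.

**Definition 1.** A change $\Delta$ is *$\epsilon$-robust at $\theta$* if $f_\Delta(\theta')=f_\Delta(\theta)$ for all $\theta'\in Q_\epsilon(\theta)\cap\mathcal I$. It is an *$(\epsilon,g)$-witness for $\theta$* if, in addition, $\Delta\in\mathit{admissible}_e(f_\Delta(\theta))$ and $\mathcal G(x,\Delta)\ge g$ for all $x\in f_\Delta(\theta)$.

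Let $\mathcal G^*_\epsilon$ be the supremum of the values $g$ for which $\theta^*$ has an $(\epsilon,g)$-witness. If there are none, let it be the goal value of the agent's decision under $\Phi$.

### 2.3 The Dynamic Formulation

Fix $\epsilon>0$ and a value bound $g$. The history $\mathcal H$ records each failed trial $o$ by the parameters $\theta^o$ that were tested, the change $\Delta^o$ and the response $x^o$.

**Definition 2.** The *candidate set* $A_g$ consists of the $\theta\in\mathcal I$ that have an $(\epsilon,g)$-witness. A candidate $\theta$ is *consistent* if $x^o\in f_{\Delta^o}(\theta)$ for all $o\in\mathcal H$.

For each $o$, a *separation oracle* supplies a hyperplane separating $Q_\epsilon(\theta^o)$ from the consistent candidates. Direct its normal $a^o$ away from the cube and scale it so that $\|a^o\|_1=1$. The maximum of $a^o\cdot(\theta-\theta^o)$ on the cube is then $\epsilon/2$, so

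$$a^o\cdot(\theta-\theta^o)\ge\epsilon/2\qquad\text{for every consistent }\theta\in A_g. \tag{1}$$

A hyperplane stays fixed while $g$ does. When $g$ changes, the hyperplanes in use must satisfy (1) for the new bound.

ZCP slide each hyperplane until it is arbitrarily close to $\theta^o$. Any offset $0<\delta^o\le\delta:=\epsilon/(6d)$ will be close enough. The parameters in their *relaxed consideration space* form the set

$$\Theta=\{\theta\in A_g:\ a^o\cdot(\theta-\theta^o)\ge\delta^o\ \text{ for all }o\in\mathcal H\}. \tag{2}$$

Let $R$ be the least side length of an axis-aligned cube containing $\mathcal I$. For a tolerance $\kappa>0$, put

$$m=\left\lceil\log_2\left\lceil\frac{\mathcal G_u-\mathcal G_l}{\kappa}\right\rceil\right\rceil,\qquad N=1+\left\lceil\log_b\left\lceil (R/\epsilon)^d\right\rceil\right\rceil .$$

**Algorithm 1** Centroid Elicitation (ZCP's Algorithm 1\*, read as in Section 4)

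```
low ← G_l;  high ← G_u;  best ← Φ;  H ← ∅
while high − low > κ do
    g ← (low + high)/2
    if ElicitAtLeast(g) returns (Δ, x) then low ← G(x, Δ); best ← Δ
    else high ← g
return best

procedure ElicitAtLeast(g)
    repeat N times
        if Θ is empty then return FAILURE
        θ ← centroid of Θ;  Δ ← any (ε, g)-witness for θ
        apply Δ and observe x
        if G(x, Δ) ≥ g then return (Δ, x)
        add (θ, Δ, x) to H
    return FAILURE
```

Centroids are taken within the affine hull. A nonempty bounded convex set contains its centroid, so the witness exists whenever $\Theta$ is convex.

**Theorem 1** (ZCP, Theorem 3). *Suppose that $Q_\epsilon(\theta^*)\subseteq\mathcal I$, that a separation oracle is available, and that $\Theta$ is convex in every round. Then within $mN$ rounds, Algorithm 1 reaches an agent decision whose goal value is at least $\mathcal G^*_{2\epsilon}-\kappa$.*

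## 3 Proving Logarithmic Convergence

### 3.1 Cutting at the Centroid

We say that $h$ *has derivative* $h'$ on an interval $J$ if it is an indefinite integral of $h'$. When $h'>0$, the substitution rule states that $\int_{h(J)}\varphi=\int_J\varphi(h)\,h'$ for every Borel function $\varphi\ge0$. No further smoothness is needed.

**Lemma 1** (Grünbaum's inequality). *Let $K\subset\mathbb R^d$ be bounded and convex, with volume $V>0$. Each side of a hyperplane through its centroid contains a part of $K$ of volume at least $(\frac d{d+1})^dV\ge V/c$.*

*Proof.* The boundary of a convex set has measure zero, so we may take $K$ open. Choose orthonormal coordinates in which the centroid is $0$ and the side in question is $\{y_1\le0\}$. Let $v_i(y_1,\dots,y_i)$ be the $(d-i)$-dimensional volume of the slice of $K$ with these first $i$ coordinates. Thus $v_0=V$ and $v_d=\mathbf 1_K$.

For $u\in(0,1)^d$, define $y=T(u)\in K$ one coordinate at a time by

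$$\int_{-\infty}^{y_i}v_i(y_1,\dots,y_{i-1},r)\,dr=u_i\,v_{i-1}(y_1,\dots,y_{i-1}).$$

The integrand has total integral $v_{i-1}$, and is positive exactly on the open interval where the slice is nonempty. So the equation determines a unique $y_i$, which lies in that interval and is a Borel function of $u_1,\dots,u_i$. By substitution, $T_i$ has derivative $\tau_i=v_{i-1}/v_i>0$ in $u_i$, where the slices are taken at $T(u)$. Hence

$$\tau_1\cdots\tau_d=V,\qquad \int_0^1T_1(s)\,ds=\frac1V\int r\,v_1(r)\,dr=0 .$$

Now write $u^s=(su_1,u_2,\dots,u_d)$, and average:

$$S(u)=\int_0^1T(u^s)\,ds .$$

By convexity, $S(u)\in\overline K$. Since $T_1$ is increasing, $S_1(u)\le\int_0^1T_1(s)\,ds=0$. Thus $S$ maps into $M=\overline K\cap\{y_1\le0\}$.

Again $S_i$ depends only on $u_1,\dots,u_i$. By Tonelli's theorem, its derivative in $u_i$ is

$$\sigma_1=\int_0^1s\,\tau_1(u^s)\,ds,\qquad\sigma_i=\int_0^1\tau_i(u^s)\,ds\quad(i\ge2).$$

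The $d$ integrands have product $sV$, so Hölder's inequality gives

$$\sigma_1\cdots\sigma_d\ \ge\ \Big(\int_0^1(sV)^{1/d}\,ds\Big)^d=\Big(\frac d{d+1}\Big)^dV .$$

Finally, write $\operatorname{vol}M$ as an iterated integral with $y_1$ outermost, and substitute $y_1=S_1,\dots,y_d=S_d$ in turn. Restricting each variable to the range of its substitution can only decrease the integral. Therefore

$$\operatorname{vol}M\ \ge\ \int_{(0,1)^d}\mathbf 1_M(S(u))\,\sigma_1\cdots\sigma_d\,du\ \ge\ \Big(\frac d{d+1}\Big)^dV. \qquad\square$$

### 3.2 Counting the Rounds

*Proof of Theorem 1.* If $\theta^*$ has no $(2\epsilon,g)$-witness for any $g$, the benchmark is met at round zero by definition. Otherwise, we claim that every call with $g<\mathcal G^*_{2\epsilon}$ succeeds.

Take a $(2\epsilon,g)$-witness $\Delta$ for $\theta^*$, and let $C=Q_{\epsilon-2\delta}(\theta^*)\subseteq\mathcal I$. For $\theta\in C$ we have $Q_\epsilon(\theta)\subseteq Q_{2\epsilon}(\theta^*)$, so $\Delta$ is an $(\epsilon,g)$-witness for $\theta$. Hence $C\subseteq A_g$. In particular, $\theta^*$ is a candidate, and it is consistent because it produced the observations. By (1), for all $o\in\mathcal H$ and $\theta\in C$,

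$$a^o\cdot(\theta-\theta^o)\ \ge\ \epsilon/2-\|\theta-\theta^*\|_\infty\ \ge\ \delta. \tag{3}$$

So $C\subseteq\Theta$ throughout the call, which can therefore fail only through $N$ failed trials.

Each failed trial deletes a whole side of a hyperplane through the centroid of $\Theta$. By Lemma 1, at most a fraction $1/b$ of the volume remains. With Bernoulli's inequality, $N$ failures would give

$$\tfrac23\,\epsilon^d\ \le\ \Big(1-\frac1{3d}\Big)^d\epsilon^d=\operatorname{vol}C\ \le\ b^{-N}R^d\ \le\ \Big(1-\frac1c\Big)\epsilon^d. \tag{4}$$

This is impossible because $c<3$, and the claim follows.

The search thus maintains $\mathcal G^*_{2\epsilon}\le\mathit{high}$, while $\mathit{best}$ yields a value of at least $\mathit{low}$. Each call takes at most $N$ rounds and reduces $\mathit{high}-\mathit{low}$ by at least half. After at most $m$ calls the search stops, with $\mathit{low}\ge\mathcal G^*_{2\epsilon}-\kappa$. $\square$

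## 4 An Interpretation of the Original Statement

We now explain the three points on which Section 2 corrects or sharpens ZCP's wording. In the examples, all changes are admissible and the offsets $\delta^o$ are sufficiently small.

**The search.** ZCP's proof uses the fact that $m$ bisection steps leave an error of at most $\kappa$. Their pseudocode, however, adds $\kappa$ in both assignments to $\mathit{low}$ and continues while $\mathit{low}<\mathit{high}$. Our proof applies to that version too, with one call per step. There $\mathit{best}$ yields at least $\mathit{low}-\kappa$, so the guarantee after $m$ calls is $\mathcal G^*_{2\epsilon}-2\kappa$.

That version can miss the stated guarantee. Let $\mathcal I=[-1,2]$, $\theta^*=0$, $\epsilon=1$ and $[\mathcal G_l,\mathcal G_u]=[0,2]$, and identify decisions with their values. The change $\Phi$ always yields $0$, and $\Delta_0$ always yields some $v\in(0,2)$. The change $\Delta_1$ yields $2$ if $\theta\ge1$ and $0$ otherwise. Then $\mathcal G^*_{2\epsilon}=v$.

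For $v<g\le2$ we have $A_g=[3/2,2]$, with sole witness $\Delta_1$. After one trial no candidate is consistent, so the oracle may always keep the right-hand part of $\Theta$. Such a call spends $N$ rounds observing $0$. With $v=5/4$ and $\kappa=1$, we have $m=1$, and the printed search begins at $g=3/2$. It exhausts its $mN$ rounds without reaching $v-\kappa$.

**The cuts.** ZCP define hyperplanes relative to a value bound but omit that bound from the notation. A hyperplane that separates the cube from all parameters explaining the observation satisfies (1) for every $g$, and can be kept throughout. Other hyperplanes cannot safely be kept. In the example above, take $v=3/4$ and $\kappa=1/2$. The cuts made at $g=1$, if retained, confine the call at $g=1/2$ to $[3/2,2]$. That call may go on choosing $\Delta_1$, and the search ends with value $0<v-\kappa$.

**Robustness.** ZCP's Definition 4 asks only that $f_\Delta(\theta)\subseteq f_\Delta(\theta')$. This agrees with Definition 1 whenever decisions are unique on the cube, as their linear programming application arranges. Their proof uses equality when it transfers a witness from $\theta^*$ to nearby points, and inclusion alone does not suffice.

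To see this, let $\mathcal I=[-10,21]^d$, $\theta^*=0$, $\epsilon=20$, $[\mathcal G_l,\mathcal G_u]=[0,1]$ and $\kappa=1/2$, so that $m=1$. Decision $w$ has value $1$, decisions $z$ and $z'$ have value $0$, and ties go against $w$. The null change gives $\{z\}$. For each $p\in[0,21]^d$, a change $\Delta_p$ gives $\{w\}$ at $\theta=p$, gives $\{w,z'\}$ at $\theta=0\ne p$, and gives $\{w,z\}$ elsewhere.

Under inclusion, $\mathcal G^*_{2\epsilon}=1$ and $A_g=[0,21]^d$ for $0<g\le1$. A failed trial leaves only $0$ consistent. In round $i\le d$ the centroid has $i$-th coordinate $10.5$, so the trial fails and the oracle may halve that coordinate. Since $R/\epsilon=1.55<b$, we have $N<d$ for large $d$, and the call fails.

Inclusion does suffice if the number of trials is raised, and the benchmark then improves. The proof uses the standard shrinking argument for the center of gravity method (see [Bubeck, 2015]).

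**Theorem 2.** *Define robustness either by equality or by inclusion, and replace $R$ by $2R$ in the definition of $N$. Under the hypotheses of Theorem 1, Algorithm 1 reaches a goal value of at least $\mathcal G^*_\epsilon-\kappa$ within $mN$ rounds.*

*Proof.* As before, it suffices to show that a call succeeds whenever $\theta^*\in A_g$. By (3), the cube $C=Q_{\epsilon-2\delta}(\theta^*)$ satisfies every cut. In particular, the initial set $\Theta^1$ of the call contains $\theta^*$. Shrink $\Theta^1$ toward $\theta^*$ by the factor $\lambda=(\epsilon-2\delta)/(2R)<1$. The copy lies in $\Theta^1\cap C$, so it survives the call.

Let $k\le d$ be the dimension of $\Theta^1$. If $k=0$, a failure would remove $\theta^*$, which is impossible. Otherwise apply Lemma 1 in the affine hull of $\Theta^1$. Then $N$ failures would give $\lambda^d\le\lambda^k\le b^{-N}$, which is the contradiction (4) with $2R$ in place of $R$. $\square$

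## 5 Conclusion

We proved the logarithmic convergence theorem for single-agent environment design from elementary integration, with its original constants. A single averaged map takes the place of both the Brunn–Minkowski inequality and the derivation of the centroid bound from it. The analysis treats each value bound separately. It would be useful to know when progress can be carried from one bound to the next, so that $m$ and $N$ add rather than multiply.
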